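# The Number of Stable Fixed Points of Replicator Dynamics on Products of Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replicator dynamics on a product of simplices with $F$ nonempty faces has at most $F$ isolated fixed points. We show that the largest possible number of hyperbolic sinks, taken over all payoff matrices, lies between $F/8$ and $(F+1)/2$. The lower bound is attained by a matrix which is not symmetric, but differs in only one row from the matrix of a strictly concave multi-standard quadratic problem. If the diagonal blocks of the matrix vanish, and at most four of the simplices have more than two vertices, we determine the maximum exactly, with or without symmetry. Finally, we show that a quadratic function on a cube can have exponentially more strict local maximizers than the cube has vertices.

# 1 Introduction

Replicator dynamics serves as a local method in quadratic optimization, as a labelling procedure in pattern recognition [10], and as a model of selection [9]. Its stable fixed points are, respectively, local solutions, consistent labellings and alternative stable populations. This paper asks how many of them can coexist.

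Let $\Delta_i\subset\mathbb R^{n_i}$ be standard simplices with $n_i\ge2$, and put

$$\Lambda=\Delta_1\times\dots\times\Delta_m,\qquad M=\sum_{i=1}^m n_i,\qquad F=\prod_{i=1}^m(2^{n_i}-1).$$

Thus $F$ counts the faces of $\Lambda$; faces are always understood to be nonempty. Let $Q$ be a real $M\times M$ matrix with blocks $R_{ij}$, not necessarily symmetric. For $z=(x^1,\dots,x^m)\in\Lambda$, the payoff vector of block $i$ is $G^i(z)=\sum_jR_{ij}x^j$, and the replicator dynamics is

$$\dot x^i_k=x^i_k\left[G^i_k(z)-(x^i)^\top G^i(z)\right].\tag{1}$$

If $Q$ has positive entries, its discrete version is

$$x^i_k[t+1]=x^i_k[t]\,\frac{G^i_k(z[t])}{(x^i[t])^\top G^i(z[t])}.\tag{2}$$

A *sink* is a fixed point of (1) at which all eigenvalues of the Jacobian, taken on the affine hull of $\Lambda$, have negative real part. Sinks persist under small changes of $Q$.

For symmetric $Q$, Bomze and Schachinger [2] use (2) to treat the multi-standard quadratic problem (multi-StQP)

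$$\max\{z^\top Qz:z\in\Lambda\}.\tag{3}$$

The argument for their Theorem 2.7 needs no symmetry, and shows that the relative interior of a face contains at most one isolated fixed point. So there are at most $F$ asymptotically stable points.

Stability would seem to be a severe further restriction. For $m=1$ and $n_1=n$, the supports of strict local solutions of (3), and more generally of evolutionarily stable strategies (ESSs), form an antichain [1]. Their number is therefore at most $\binom n{\lfloor n/2\rfloor}=o(F)$. Examples with many ESSs have been sought since [16, 4], and the best published ones known to us have about $1.4933^n$ [3]. Zeeman [17] observed that a sink need not be an ESS.

Our main result, Theorem 2.2, shows that for sinks the face count has the correct order on every $\Lambda$. In particular, there can be more sinks than any game of the same size has ESSs. Section 3 treats the case $R_{ii}=0$, which is common in relaxation labelling. Section 4 returns to general symmetric matrices, for which we do not determine the growth rate.

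First we record the linearization of (1). Let $z$ be a fixed point in the relative interior of a face $\Phi$, with tangent space $T_\Phi$. Denote by $Q_\Phi:T_\Phi\to T_\Phi$ the map $Q$ followed by orthogonal projection onto $T_\Phi$. Let $C_z$ be block diagonal with blocks $\operatorname{Diag}(x^i)-x^i(x^i)^\top$. This matrix is positive definite on $T_\Phi$ and vanishes on its orthogonal complement. The vector field in (1) is $C_zQz$, and its Jacobian at $z$ is block triangular. The eigenvalues are those of $C_zQ_\Phi$, together with the *excesses*

$$G^i_k(z)-(x^i)^\top G^i(z)\qquad\text{for all }(i,k)\text{ with }x^i_k=0.\tag{4}$$

The fixed point is *saturated* if no excess is positive. For symmetric $Q$, the saturated points are the KKT points of (3), and sinks are strict local solutions.

# 2 Replicator dynamics with general payoffs

**Theorem 2.1** *For every $Q$, dynamics (1) has at most $(F+1)/2$ sinks.*

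**Proof.** We use the standard index argument, cf. [9]. For generic $Q$, all maps $Q_\Phi$ are nonsingular and no excess at a fixed point vanishes. Indeed, this is ensured by the non-vanishing of finitely many polynomials in $Q$, none of which vanishes at $Q=I$. As sinks persist, we may assume that $Q$ is generic. Then there are at most $F$ saturated points.

Let $\Pi$ be the Euclidean projection onto $\Lambda$. The saturated points are the fixed points of the map $z\mapsto\Pi(z+Qz)$ from $\operatorname{aff}\Lambda$ to $\Lambda$, so their fixed point indices sum to one. If $z\in\operatorname{relint}\Phi$ is saturated, its excesses are negative, and near $z+Qz$ the map $\Pi$ is the projection onto $\operatorname{aff}\Phi$. Hence the index of $z$ is the sign of $\det(-Q_\Phi)$. At a sink we have $\det(-C_zQ_\Phi)>0$, so the index is $+1$. □

**Theorem 2.2** *For every $\Lambda$ there are $M\times M$ matrices $Q_0$ and $Q$ such that*

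*(a) $Q_0$ is symmetric, and $z^\top Q_0z$ is strictly concave on $\Lambda$;*

*(b) $Q$ differs from $Q_0$ in at most one row;*

*(c) the number of sinks of (1) with matrix $Q$ is at least*

$$2^{n_1-3}\prod_{i=2}^m(2^{n_i}-1)>\frac F8 .$$

We first construct a concave problem with a scalar parameter whose solution crosses one fixed hyperplane in every face. Then we turn the parameter into a slowly changing frequency, which comes to rest at each crossing.

### 2.1 Parametric concave problems

Let $P$ be a product of simplices and half-lines. Consider a concave polynomial $f(w,y)$ of degree at most two on $\operatorname{aff}P\times\mathbb R$ which is strictly concave in $w$. Denote by $w(y)$ the maximizer of $f(\cdot,y)$ on $P$. Let $h(w,y)$ be an affine function.

We call $(f,h)$ a *comb* on $P$ if for every face $\Phi$ of $P$ there is a number $y_\Phi$ such that

(i) $w(y_\Phi)\in\operatorname{relint}\Phi$, and all binding inequalities have positive multipliers;

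(ii) the function $y\mapsto h(w(y),y)$ has a simple zero at $y_\Phi$.

Once the binding constraints are fixed, the KKT equations form a nonsingular linear system. So under (i), the maximizer and its multipliers are affine in $y$ near $y_\Phi$. Their coefficients depend continuously on those of the system. Consequently (i) and (ii) survive small changes of that system and of $h$, with a slightly changed $y_\Phi$.

A single point carries the comb $f=0$, $h=y$. The half-line $\{\xi\ge0\}$ carries the comb

$$f(\xi,y)=-\tfrac12(\xi-y)^2,\qquad h(\xi,y)=2\xi-y-1,\tag{5}$$

because $\xi(y)=\max\{y,0\}$ and $h(\xi(y),y)=|y|-1$.

**Lemma 2.1** *Let $(f_1,h_1)$ and $(f_2,h_2)$ be combs on $P_1$ and $P_2$. For suitable $K,\eta>0$, the functions*

$$f=f_1(w_1,y)+\eta f_2\big(w_2,Kh_1(w_1,y)\big),\qquad h=h_2\big(w_2,Kh_1(w_1,y)\big)\tag{6}$$

*form a comb on $P_1\times P_2$.*

**Proof.** Both summands of $f$ are concave. With $y$ fixed, the first is strictly concave in every direction which changes $w_1$, and the second in every direction which changes only $w_2$. So $f$ is strictly concave in $(w_1,w_2)$.

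Let $w_j(\cdot)$ denote the maximizer for $f_j$. By (ii), we can choose $K$ so large that for each pair of faces $\Phi_1,\Phi_2$, the equation

$$Kh_1(w_1(y),y)=y_{\Phi_2}$$

has a solution $\bar y$ in an open interval around $y_{\Phi_1}$ on which (i) holds for $f_1$ and $\Phi_1$.

Write down the KKT equations for $f$ on $\Phi_1\times\Phi_2$, and divide the stationarity equations and multipliers belonging to $w_2$ by $\eta$. The resulting linear system extends continuously to $\eta=0$. There it is block triangular and nonsingular, and for $y$ near $\bar y$ its solution is

$$w_1=w_1(y),\qquad w_2=w_2\big(Kh_1(w_1(y),y)\big).$$

At $\bar y$, this point lies in $\operatorname{relint}(\Phi_1\times\Phi_2)$ and its rescaled multipliers are positive. Along this solution, $h$ is a composition of two nonconstant affine functions of one variable, and it vanishes at $\bar y$. So (i) and (ii) hold for all small $\eta>0$. There are finitely many faces, so one $\eta$ serves for all. □

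**Lemma 2.2** *Every simplex carries a comb with $\partial h/\partial y\neq0$.*

**Proof.** We use induction on the dimension $q$, the case $q=0$ being settled above. Let $(f_1,h_1)$ be such a comb on

$$S=\Big\{x\in\mathbb R^q_+:\sum_jx_j\le1\Big\}.$$

Applying Lemma 2.1 to it and to (5), we obtain on $S\times\mathbb R_+$ the comb

$$f=f_1(x,y)-\frac\eta2\big(\xi-Kh_1(x,y)\big)^2,\qquad h=2\xi-Kh_1(x,y)-1 .$$

Note that $\partial h/\partial y\ne0$. Keep $K$ and $\eta$ fixed, and consider the same functions on the $(q+1)$-dimensional simplex

$$S_L=\Big\{(x,\xi)\in\mathbb R_+^{q+1}:\sum_jx_j+\xi/L\le1\Big\}.$$

Apart from the vertex $(0,L)$, the faces of $S_L$ correspond to those of $S\times\mathbb R_+$ through their binding constraints. Their KKT systems converge to those for $S\times\mathbb R_+$ as $L\to\infty$. Hence (i) and (ii) hold on these faces for large $L$.

For the remaining vertex, choose $y$ with $Kh_1(0,y)=2L-1$. Then $y=O(L)$, and at $(0,L,y)$ we have

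$$h=0,\qquad \frac{\partial f}{\partial\xi}=\eta(L-1),\qquad\frac{\partial f}{\partial x_j}=O(L).$$

Along each edge leaving this vertex, $\xi$ decreases by $L$, while $x$ changes by zero or by a unit vector. The corresponding directional derivative of $f$ is $-\eta L(L-1)+O(L)$, which is negative for large $L$. This proves (i). The maximizer stays at the vertex for nearby $y$, so (ii) follows from $\partial h/\partial y\neq0$. Finally, rescale $\xi$ by $L$. □

By the two lemmas, every product of simplices and half-lines carries a comb.

**Remark 2.1** *Exponentially long paths obtained by repeated folding are familiar from parametric linear programming [14], positive definite complementarity problems [7] and regularization paths [8, 13]. The lemmas adapt that idea. What we need from them is that every face of the product is visited, and that a single hyperplane is crossed transversally during every visit.*

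### 2.2 From a parameter to a slow frequency

**Proof of Theorem 2.2.** Take a comb $(f,h)$ on

$$P=\mathbb R_+^{n_1-2}\times\Delta_2\times\dots\times\Delta_m ,$$

with points $w=(\xi,x^2,\dots,x^m)$. We express $f$ and $h$ without using the first coordinate of any $x^i$. After translating $y$, we may assume that all $y_\Phi$ are positive. For a large number $L$, to be fixed below, put

$$y=Lx^1_2,\qquad \xi_k=Lx^1_{k+2}\quad(1\le k\le n_1-2).$$

Then $(w,y)$ are affine coordinates on $\operatorname{aff}\Lambda$, and $\varphi(z)=f(w,y)-y^2$ is strictly concave there. As payoffs we take the partial derivatives of $\varphi$, with one exception:

$$G^1_2=\varepsilon h(w,y),\qquad G^i_k=\frac{\partial\varphi}{\partial x^i_k}\quad\text{for }(i,k)\neq(1,2).\tag{7}$$

In particular, $G^1_1=0$. The small number $\varepsilon\ne0$ will be chosen last.

*The matrices.* Write $\varphi(z)=\frac12z^\top Hz+b^\top z+\text{const}$ with $H$ symmetric. Let $e$ be the all-ones vector, so that $e^\top z=m$ on $\Lambda$, and put

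$$Q_0=H+\tfrac1m(be^\top+eb^\top).$$

On $\Lambda$ we have $z^\top Q_0z=2\varphi(z)+\text{const}$, which gives (a), and $Q_0z=\nabla\varphi(z)+\frac1m(b^\top z)e$. Every affine function on $\Lambda$ is the restriction of a linear one. We obtain $Q$ by replacing the second row of $Q_0$ with a row representing $\varepsilon h+\frac1mb^\top z$. Then (b) holds. Adding the same function to all payoffs does not affect (1), so $Q$ generates the dynamics with payoffs (7).

*The fixed points.* For a face $\Phi$ of $P$, let $z_\Phi$ be the point with coordinates $(w(y_\Phi),y_\Phi)$. If $L$ is large, all these points belong to $\Lambda$ and satisfy $x^1_1,x^1_2>0$. Denote by $\Psi$ the face of $\Lambda$ with $z_\Phi\in\operatorname{relint}\Psi$.

By (i), and since $h$ vanishes at $z_\Phi$, the strategies used in block 1 have payoff zero and the others have negative payoff. In each other block, the used strategies have equal payoffs and the unused ones have smaller payoffs. Thus $z_\Phi$ is a fixed point for every $\varepsilon$, and its excesses (4) are negative. It remains to study the Jacobian $J(\varepsilon)$ on $T_\Psi$.

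*The case $\varepsilon=0$.* The ratio $\rho=x^1_2/x^1_1$ satisfies

$$\dot\rho=\varepsilon\rho\,h.\tag{8}$$

Hence $J(0)$ maps $T_\Psi$ into the hyperplane $U\subset T_\Psi$ tangent to the level set of $\rho$. Let $A$ be the restriction of $J(0)$ to $U$. A vector $u\in U$ with coordinates $(\delta w,\delta y)$ satisfies

$$\delta y=-\frac{x^1_2}{x^1_1+x^1_2}\sum_k\delta\xi_k=O(1/L)\,\|\delta w\|.$$

For $\varepsilon=0$ we have $G^1_1=G^1_2=0$, so the derivative $DG$ of the payoffs (7) obeys

$$u^\top DG\,u=\delta w^\top f_{ww}\,\delta w+\delta w^\top f_{wy}\,\delta y .$$

The second derivatives of $f$ do not depend on $L$, and $f$ is strictly concave in $w$. So we can fix $L$ such that, for all $\Phi$, this expression is negative on $U\setminus\{0\}$.

Now let $V(u)=\sum_ju_j^2/(z_\Phi)_j$, summed over the support of $z_\Phi$. The entries of $u$ sum to zero in each block. Along the linearized equation $\dot u=C_{z_\Phi}DG\,u$ we therefore get

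$$\dot V=2u^\top DG\,u<0\qquad\text{on }U\setminus\{0\}.$$

Thus all eigenvalues of $A$ have negative real part. The remaining eigenvalue of $J(0)$ is zero, and it is simple.

*Small $\varepsilon$.* Use $(w,\rho)$ as local coordinates on $\Psi$. By (8) and $h(z_\Phi)=0$,

$$J(\varepsilon)=\begin{bmatrix}A+O(\varepsilon)&a+O(\varepsilon)\\ \varepsilon\rho\,h_w&\varepsilon\rho\,h_\rho\end{bmatrix}$$

for some vector $a$, where $h$ is differentiated in these coordinates. Expanding the determinant shows that the eigenvalue near zero equals $\kappa_\Phi\varepsilon+O(\varepsilon^2)$, with

$$\kappa_\Phi=\rho\,(h_\rho-h_wA^{-1}a).$$

The bracket is the derivative of $h$ along the vector $(-A^{-1}a,1)$, which spans $\ker J(0)$. For $\varepsilon=0$ and $y$ near $y_\Phi$, all points of the curve $y\mapsto(w(y),y)$ are fixed, so its tangent spans the same kernel. By (ii), we conclude that $\kappa_\Phi\neq0$.

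Choose the sign of $\varepsilon$ so that $\kappa_\Phi\varepsilon<0$ for at least half of the faces $\Phi$. If $|\varepsilon|$ is small enough, the corresponding points $z_\Phi$ are sinks. They are distinct, and $P$ has $2^{n_1-2}\prod_{i\ge2}(2^{n_i}-1)$ faces. This proves (c). □

Thus a single simplex with $n$ vertices admits at least $2^{n-3}$ sinks, which exceeds $\binom n{\lfloor n/2\rfloor}$ for large $n$. The $m$-dimensional cube admits at least $3^m/6$. The result carries over to two related systems.

**Corollary 2.1**

*(a) For every $\Lambda$ there is a positive matrix, differing from a symmetric one in at most one row, for which (2) has more than $F/8$ linearly attracting fixed points.*

*(b) For every $n\ge2$ there is a Lotka–Volterra system $\dot v_k=v_k(r_k+\sum_lA_{kl}v_l)$ on $\mathbb R^n_+$ with at least $2^{n-2}$ hyperbolic sinks.*

**Proof.** For (a), use $Q+\gamma ee^\top$ with $Q$ from Theorem 2.2. A sink of (1) with Jacobian $J$ is fixed under (2), and the Jacobian of (2) there is

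$$I+\frac1{\gamma m}\big(J+O(1/\gamma)\big).$$

For large $\gamma$, its eigenvalues lie in the open unit disk.

For (b), take $m=1$ and $n_1=n+1$. All sinks constructed above have $x_1>0$. As in [9], the ratios $v_k=x_k/x_1$ satisfy $\dot v_k=x_1v_k[(Qv)_k-(Qv)_1]$, where $v_1=1$. Removing the positive factor $x_1$ gives a Lotka–Volterra system and preserves sinks. □

# 3 Dynamics without self-interaction

Now suppose that $m\ge2$ and $R_{ii}=0$ for all $i$. Then $C_zQ_\Phi$ has trace zero, so every sink is a vertex. We identify vertices with labellings $a=(a_1,\dots,a_m)$, where $a_i\in[n_i]=\{1,\dots,n_i\}$. By (4), such a labelling is a sink if and only if each $a_i$ is the unique maximizer of

$$c\mapsto\sum_{j\neq i}R_{ij}(c,a_j).$$

These are the strictly consistent labellings of [10], or the strict equilibria of a polymatrix game.

Let $W(n_1,\dots,n_m)$ be the largest coefficient of $\prod_i(1+t+\dots+t^{n_i-1})$.

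**Theorem 3.1** *Let $m\geq 2$.*

*(a) If $R_{ii}=0$ for all $i$ and at most four of the $n_i$ exceed two, then (1) has at most $W(n_1,\dots,n_m)$ sinks.*

*(b) For all $n_1,\dots,n_m$, there is a symmetric $Q$ with $R_{ii}=0$ for all $i$ and with $W(n_1,\dots,n_m)$ sinks.*

For a set $I$ of blocks, put $X_I=\prod_{i\in I}[n_i]$. A *field* on $I$ is a family of vectors $v^i\in\mathbb R^{n_i}$, $i\in I$. Call $a\in X_I$ *stable* for this field if each $a_i$ is the unique maximizer of

$$c\mapsto v^i(c)+\sum_{j\in I\setminus\{i\}}R_{ij}(c,a_j).$$

If a labelling $(a,a')$ of two disjoint sets of blocks is stable for a given field, then $a$ is stable for a field which depends only on the given one and on $a'$. Call $B\subseteq X_I$ *thin* if it contains at most one stable labelling for each field.

**Lemma 3.1** *Let $B\subseteq X_I$ be thin with $|B|=\ell$. Let $i\notin I$, $r=n_i$ and $s=\min\{\ell,r\}$. Then there are sets*

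$$Y_1\subset\dots\subset Y_s=B\times[r],\qquad |Y_p|=p(\ell+r-p),$$

*such that $Y_p$ contains at most $p$ stable labellings for each field on $I\cup\{i\}$. If $r=s=2$, they can be chosen so that $Y_2\setminus Y_1$ is thin as well.*

**Proof.** Put $u_a(c)=\sum_{j\in I}R_{ij}(c,a_j)$. Regard this as a matrix with rows $a\in B$, in any fixed order, and columns $c\in[r]$. For $A\subseteq[r]$ with $|A|=p\le s$, let $\omega(A)$ be the largest weight of a matching of the first $p$ rows onto $A$. Call $A$ *optimal for* $v\in\mathbb R^r$ if it maximizes $\omega(A)+\sum_{c\in A}v(c)$ among the sets of its size. We need two standard properties.

First, if $|A|=|A'|$ and $c\in A\setminus A'$, there is $c'\in A'\setminus A$ with

$$\omega(A-c+c')+\omega(A'-c'+c)\ge\omega(A)+\omega(A').\tag{9}$$

To see this, take best matchings onto $A$ and $A'$, and exchange their edges along the alternating path starting at $c$.

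Second, a set which is optimal for $v$ and has size $p<s$ lies in such a set of size $p+1$. Indeed, take corresponding optimal matchings of both sizes, and exchange their edges along the alternating path starting at row $p+1$. The total weight is unchanged, so both new matchings are optimal. The larger one covers the given set.

For each row $a$ we can therefore choose nested sets $K_1(a)\subset\dots\subset K_s(a)$, optimal for $-u_a$, with $|K_p(a)|=p$. Define

$$Y_p=\{(a,c):a\text{ is among the first }p\text{ rows, or }c\in K_p(a)\}.$$

These sets are nested, and $|Y_p|=pr+(\ell-p)p$.

Fix a field, let $v$ be its component in block $i$, and let $A'$ be optimal for $v$ with $|A'|=p$. We claim that every stable $(a,c)\in Y_p$ has $c\in A'$. Suppose not, and recall that $c$ is the unique maximizer of $u_a+v$.

If $a$ is among the first $p$ rows, reassigning it to $c$ improves the matching onto $A'$, which is impossible. Otherwise apply (9) with $A=K_p(a)$. Optimality of $A$ and $A'$ gives

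$$\omega(A-c+c')\le\omega(A)+u_a(c')-u_a(c),\qquad \omega(A'-c'+c)\le\omega(A')+v(c')-v(c).$$

Together with (9), this yields $u_a(c')+v(c')\ge u_a(c)+v(c)$, again a contradiction. The claim follows. Since $B$ is thin, each $c$ occurs in at most one stable labelling in $B\times[r]$. So $Y_p$ contains at most $p$ of them.

If $r=2$, let the first row maximize $u_a(2)-u_a(1)$. Then we may take $K_1(a)=\{2\}$ for all $a$, and $Y_2\setminus Y_1\subseteq B\times\{1\}$ is thin. □

**Proof of Theorem 3.1.** Write $\chi_n=t^{-(n-1)/2}(1+t+\dots+t^{n-1})$. Then

$$\chi_\ell\,\chi_r=\sum_{p=1}^{\min\{\ell,r\}}\chi_{\ell+r+1-2p}.\tag{10}$$

The indices on the right are the sizes of the layers $Y_p\setminus Y_{p-1}$ in Lemma 3.1, where $Y_0=\emptyset$.

Call a block *large* if $n_i>2$. Let $I$ be a nonempty set of blocks, at most two of them large. Order it so that large blocks occur only first or last. The label set of the first block is thin. Adding the intermediate blocks one at a time, Lemma 3.1 keeps the labellings partitioned into thin sets. If $|I|\ge2$, apply the lemma once more to each of these sets and the last block.

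List all resulting layers as $X_1,X_2,\dots$, with sizes $\lambda_1\ge\lambda_2\ge\dots$. The layers arising from one thin set have strictly decreasing sizes, so they appear in their original order. Hence, for every field and every $p$,

$$X_1\cup\dots\cup X_p\ \text{ contains at most }p\text{ stable labellings}.\tag{11}$$

Moreover, (10) gives $\prod_{i\in I}\chi_{n_i}=\sum_p\chi_{\lambda_p}$.

Now split all $m$ blocks into two such sets $I$ and $I'$. Denote the layers for $I'$ by $X'_q$ and their sizes by $\mu_q$. We count the sinks $(a,a')\in X_p\times X'_q$ in two classes.

For fixed $a\in X_p$, property (11) for $I'$ allows at most $|\{q:\mu_q\ge\lambda_p\}|$ sinks with $\mu_q\ge\lambda_p$. For fixed $a'\in X'_q$, property (11) for $I$ allows at most $|\{p:\lambda_p>\mu_q\}|$ sinks with $\lambda_p>\mu_q$. So the total number is at most

$$\sum_{p,q}\min\{\lambda_p,\mu_q\}.$$

By (10), this is the number of terms in an expansion of $\prod_{i=1}^m\chi_{n_i}$ as a sum of functions $\chi_n$. All indices in that expansion have the same parity. Each term therefore contributes exactly one to the middle coefficient, and at most one to any other. This proves (a).

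For (b), choose $k$ so that $\sum_ia_i=k$ has $W(n_1,\dots,n_m)$ solutions. Since $m\ge2$, we can absorb terms in a single variable into pair terms and write

$$-\Big(\sum_ia_i-k\Big)^2=\sum_{i<j}R_{ij}(a_i,a_j).$$

Put $R_{ji}=R_{ij}^\top$ and $R_{ii}=0$. Changing one label of a solution strictly lowers this function, whereas every other labelling can be improved by changing one label. So the sinks are exactly the solutions. □

**Corollary 3.1** *If $m\ge 2$ and $R_{ii}=0$ for all $i$, then for arbitrary $n_i$ there are at most $2^{-m}\binom m{\lfloor m/2\rfloor}\prod_in_i$ sinks.*

**Proof.** Retain two random labels in each block. A given sink is retained with probability $\prod_i(2/n_i)$, and is then a sink of the restricted system. Now use $W(2,\dots,2)=\binom m{\lfloor m/2\rfloor}$. □

**Remark 3.1** *For symmetric $Q$ and $n_1=\dots=n_m=2$, Theorem 3.1 is Holzman's conjecture, proved by Spink [15]. The case $r=2$ of Lemma 3.1 follows Kleitman [11], and the bookkeeping in (10) is that of symmetric chain decompositions [5]. Inequality (9) is the exchange property of valuated matroids [6]. For three blocks of size $n$ we get $W=\lceil3n^2/4\rceil$. For symmetric $Q$ and sinks which are global maximizers, this bound also follows from the border subrank of matrix multiplication [12]. We do not know whether Theorem 3.1(a) holds with five or more large blocks.*

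# 4 Local solutions of multi-StQPs

For general symmetric $Q$, neither the construction of Section 2 nor the bounds of Section 3 apply. Even in the box-constrained case, the number of vertices is not an upper bound.

**Theorem 4.1** *There is a quadratic function with at least $m\binom{m-1}{\lfloor(m-1)/2\rfloor}$ strict local maximizers on $[0,1]^m$. For $m=7$ this number is $140>2^7$. For all large $m$, there is a quadratic function with more than $2.06^m$ strict local maximizers on $[0,1]^m$.*

**Proof.** Put $k=\lfloor(m-1)/2\rfloor$ and

$$\varphi(x)=\sum_i\big(x_i-\tfrac12\big)^2-2\Big(\sum_ix_i-k-\tfrac12\Big)^2 .$$

Consider a point with one coordinate $x_j=\frac12$, with $k$ coordinates equal to one, and with the others zero. There $\partial\varphi/\partial x_i=2x_i-1$ for all $i$, so the KKT conditions hold with strict complementarity. Since $\partial^2\varphi/\partial x_j^2=-2$, the point is a strict local maximizer. There are $m\binom{m-1}k$ such points.

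For $m=17$ their number is $218790>2.06^{17}$. For the last assertion, add copies of this function in disjoint groups of $17$ variables, and a term $(x_i-\frac12)^2$ for each remaining variable. □

On the cube, the maximal number of sinks is thus of order $3^m$ for general matrices, and equals $\binom m{\lfloor m/2\rfloor}$ without self-interaction. For symmetric matrices its exponential growth rate lies between $2.06$ and $3$. Determining this rate, and its counterpart for a single simplex, remains open. By Theorem 2.2, any upper bound of order $o(F)$ must rest on a property that can be destroyed by changing one row of $Q$.
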